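# On Transferring Empirical Bounds from Finitely Dependent to Mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical concentration inequalities for β-mixing sequences look like inequalities for finitely dependent sequences, with a mixing penalty added to the failure probability. We ask whether every data-dependent bound can be transferred in this way. For functions of a Markov chain the answer is yes. In general it is no, however fast the mixing. Given $K_n=o(\sqrt n)$, we construct confidence intervals that are valid for all bounded sequences of dependence range $K_n$, but whose coverage tends to zero on one stationary process with arbitrarily small mixing coefficients. At mixing time $\tau$, the critical range is of order $\sqrt{n\tau}$ for confidence radii, and it is $n/3+O(\tau)$ for approximating the law of the sample. We give consequences for covariance estimation and operator learning.

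## 1 Introduction

A β-mixing process is usually pictured as one whose dependence has finite range, except on an event of small probability. The empirical Bernstein inequalities of Mirzaei, Maurer, Kostic and Pontil [1] fit this picture. They give a radius, computed from $n=2m\tau$ observations in a Hilbert space, which fails with probability at most $\delta$ if past and future are independent at lag $\tau$. For an arbitrary process the same radius fails with probability at most $\delta+2(m-1)\beta(\tau)$.

Behind this is a blocking lemma that transfers *any* data-dependent bound from independent to mixing data. It has one restriction: the radius must be a function of the odd blocks plus a function of the even blocks. In the chessboard picture of [1], only the white squares of the Gram matrix are used. Lag-window variance estimators, overlapping blocks and most other statistics of a whole trajectory are excluded.

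It is natural to try to remove the restriction by starting from finitely dependent data instead of independent data.

> *If a data-dependent bound holds for all sequences whose dependence range is a large multiple of $\tau$, does it hold, up to a small penalty, whenever $\beta(\tau)$ is small?*

A positive answer would reduce inference under β-mixing to inference under finite dependence. We show that this reduction is valid for Markov chains and false in general. The reason is that, under exact finite dependence, a single trajectory can certify that it is essentially deterministic. An arbitrarily weak departure from finite dependence is enough to forge the certificate.

**Previous Work** The comparison of separated blocks with independent ones is due to Berbee [2], and was brought to learning theory by Yu [3]; see [4] for a recent treatment. Data-dependent thresholds were added in [1]. Later empirical bounds for dependent data include [5, 6, 7]. These results concern one family of separated blocks or one particular inequality. Finitely dependent approximations of a whole sample are standard for functions of i.i.d. innovations [8], where they come from that representation. It is known that mixing processes need not be functions of Harris chains [9], and that finitely dependent processes need not be block factors [10]. Neither fact separates mixing from finite dependence, and we have not found the question above in the literature.

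Our construction uses additive secret sharing and borrows ideas from non-signalling correlations [11]. Approximately non-signalling strategies of two players can be made exact, at a cost independent of the alphabets [12]. With three players, related relaxations can change the value of a game [13, 14]. In our setting the players are overlapping time intervals, and the law of their inputs is unknown.

**Contributions** **1)** We prove a transfer theorem for arbitrary empirical bounds on Markov chains. **2)** We show that no mixing rate gives such a theorem for general processes, and that transfer also fails for binary data. **3)** We determine the order of the dependence range at which transfer becomes possible. **4)** We show that mixing laws can always be approximated in total variation by laws of range about $n/3$, and that the constant $1/3$ is sharp.

## 2 Theoretical results

Let $\mathbb B$ be the closed unit ball of a nonzero separable Hilbert space $\mathcal H$. For a $\mathbb B$-valued process $\mathbf X$, not necessarily stationary, we study the error
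$$\Delta_n=\Big\|\frac1n\sum_{t=1}^n(X_t-\mathbb EX_t)\Big\|.$$
The positive results hold for every $\mathcal H$. The negative results have $\mathcal H=\mathbb R$ and $\mathbb B=[-1,1]$.

### 2.1 Background on mixing, finite range and the method of blocks

Write $\mathcal L$ for the law of a random variable, and $d_{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$. For a process indexed by $[n]=\{1,\dots,n\}$ or by $\mathbb Z$, let
$$\beta_{\mathbf X}(\tau)=\sup_j d_{TV}\big(\mathcal L(X_{\le j},X_{\ge j+\tau}),\ \mathcal L(X_{\le j})\otimes\mathcal L(X_{\ge j+\tau})\big).$$
We say that $\mathbf X$ has *range $K$* if $\beta_{\mathbf X}(K)=0$, that is, if it is $(K-1)$-dependent. Its restrictions to intervals at mutual distance at least $K$ are then mutually independent.

A Borel function $F:\mathbb B^n\to[0,\infty)$ is a *$(K,\delta)$-radius* if
$$\Pr\{\Delta_n>F(\mathbf X)\}\le\delta\quad\text{for every $\mathbb B$-valued process of range }K.$$
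Here $\delta\in(0,1)$, and $F(\mathbf X)$ means $F(X_1,\dots,X_n)$. Theorem 2 of [1] provides a $(\tau,\delta)$-radius.

For $n=2m\tau$, cut $[n]$ into $2m$ blocks of length $\tau$. The method of blocks rests on the following fact [1, Lemma 2]: the law of the odd blocks is within $(m-1)\beta_{\mathbf X}(\tau)$ of the product of their marginals, and so is the law of the even blocks.

### 2.2 Transfer of empirical bounds

For Markov chains, the two comparison measures can be replaced by a single one, which moreover preserves the means.

**Theorem 1.** *Let $\tau$ divide $n$, and let $\mathbf Z=(Z_1,\dots,Z_n)$ be a Markov chain on a standard Borel space, possibly inhomogeneous. There is a process $\mathbf Z^*$ of range $2\tau$ with $\mathcal L(Z_t^*)=\mathcal L(Z_t)$ for all $t$ and*
$$d_{TV}(\mathcal L(\mathbf Z),\mathcal L(\mathbf Z^*))\le(n/\tau-1)\beta_{\mathbf Z}(\tau).$$
*Consequently, if $X_t=f_t(Z_t)\in\mathbb B$, every $(2\tau,\delta)$-radius satisfies*
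$$\Pr\{\Delta_n>F(\mathbf X)\}\le\delta+(n/\tau-1)\beta_{\mathbf Z}(\tau).$$

Our main result shows what can happen without the Markov property. For a real process put $d_t(x)=\mathbb E|x-X_t|$, so that $n\Delta_n\le\sum_td_t(X_t)$.

**Theorem 2.** *For every $n$ and $\varepsilon>0$ there is an open set $E\subset(-1,1)^n$ with the following two properties.*

*(i) For all $K$ and $\delta$, every $[-1,1]$-valued process of range $K$ satisfies*
$$\Pr\Big\{(X_1,\dots,X_n)\in E\ \text{ and }\ \sum_{t=1}^nd_t(X_t)>700K\ln\frac2\delta\Big\}\le\delta.$$

*(ii) Every $[-1,1]$-valued process $\mathbf W=(W_t)_{t\in\mathbb Z}$ can be coupled with a finite-valued process $\mathbf X$ in $[-1,1]$ such that, almost surely, $|X_t-W_t|\le\varepsilon$ for all $t$ and $(X_1,\dots,X_n)\in E$, and such that*
$$\beta_{\mathbf X}(\tau)\le\beta_{\mathbf W}(\tau)+\varepsilon\,\mathbf 1\{\tau<n\}\qquad\text{for all }\tau\ge2.$$
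*If $\mathbf W$ is stationary, so is $\mathbf X$.*

By (i), the function
$$F_E(x)=\frac{700K}{n}\ln\frac2\delta\ \ \text{ for }x\in E,\qquad F_E(x)=2\ \ \text{ otherwise},\tag{1}$$
is a $(K,\delta)$-radius. A union bound allows one to take its minimum with any empirical Bernstein radius. By (ii), it reports an error of order $K/n$ on a slight perturbation of independent coin tosses, whose true error is of order $n^{-1/2}$. One process can serve for all sample sizes.

**Theorem 3.** *Let $\gamma(2),\gamma(3),\dots$ be any positive numbers. There is a stationary $[-1,1]$-valued process with $\beta_{\mathbf X}(\tau)\le\gamma(\tau)$ for all $\tau\ge2$ and the following property. For every $\delta$ and every sequence $K_n=o(\sqrt n)$, there are $(K_n,\delta)$-radii $F_n$ such that*
$$\Pr\{\Delta_n\le F_n(\mathbf X)\}\longrightarrow0.$$

The square root is optimal.

**Theorem 4.** *Let $n=2m\tau$ and $2\le\tau\le K\le n$.*

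*(a) Put $\rho=1-\delta^{1/\lceil n/K\rceil}$. Every $(K,\delta)$-radius and every $\mathbb B$-valued process satisfy*
$$\Pr\{\Delta_n>F(\mathbf X)\}\le4e^{-m\rho^2/8}+2(m-1)\beta_{\mathbf X}(\tau).$$

*(b) For every $\varepsilon>0$ there are a $[-1,1]$-valued process with $\beta_{\mathbf X}(\tau)\le\varepsilon$ and a $(K,\delta)$-radius such that*
$$\Pr\{\Delta_n\le F(\mathbf X)\}\le\frac{703K\ln(2/\delta)}{\sqrt{n\tau}}.$$

For fixed $\delta$, the quantity $m\rho^2$ is of order $K^2/(n\tau)$. So all radii transfer when $K\gg\sqrt{n\tau}$, and some lose all their coverage when $K\ll\sqrt{n\tau}$. In the first regime the proof shows that every radius already exceeds the blocked Hoeffding bound. Universal transfer therefore begins only where empirical bounds stop being useful.

The set $E$ reads low-order digits of the observations, but the failure does not depend on this.

**Theorem 5.** *For every integer $\kappa\ge1$ and all $\delta,\eta\in(0,1)$ there is an integer $c_0$ with the following property. Whenever $c_0$ divides $\tau$ and $c_0\tau$ divides $n$, there are a $\{-1,1\}$-valued process with $\beta_{\mathbf X}(\tau)\le c_02^{-\tau/c_0}$ and a $(\kappa\tau,\delta)$-radius such that $\Pr\{\Delta_n\le F(\mathbf X)\}\le\eta$.*

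If $\tau$ is a large multiple of $\ln n$, the usual penalty $2(m-1)\beta_{\mathbf X}(\tau)$ for this process tends to zero.

Finally, one may want to transfer every statement about the sample, and not only statements about its mean. Let $\operatorname{dist}_K(\mathbf X)$ be the total variation distance from $\mathcal L(X_1,\dots,X_n)$ to the set of laws of range $K$.

**Theorem 6.** *(a) If $K\ge n/3+2\tau$, every process on a standard Borel space satisfies $\operatorname{dist}_K(\mathbf X)\le6\beta_{\mathbf X}(\tau)$.*

*(b) If $K<n/3$, then for every $\varepsilon>0$ there is a finite-valued process with $\beta_{\mathbf X}(2)\le\varepsilon$ and*
$$\operatorname{dist}_K(\mathbf X)\ge\max\big\{1/8,\ 1-3e^{-n/(2800K)}\big\}.$$

### 2.3 Proofs

***Sketch of proof*** (complete arguments are in the supplement). We attach auxiliary variables to time intervals by splitting each variable into additive shares, one per time. Deleting a single time then hides the variable.

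Place a random function $Y$ in the middle of a window, a random point $U$ on the left, and a random point $V$ on the right. Let $\xi$ be a bit computed from the data in the middle. Require the left side to know $Y(U)$ and the right side to know $Y(V)+\xi$. The two sides together reveal $\xi$ only if $U=V$. This event can be made as rare as we like, so it barely affects $\beta$.

Exact independence, however, also holds on rare events. A process of finite range can be conditioned on $U=V=u$ without spoiling either requirement, and then $\xi$ is determined by distant observations. So $\xi$ must be nearly deterministic. This argument needs the laws of $U$ and $V$ to overlap, which a third requirement enforces using two more bits of data.

The set $E$ imposes these requirements for all choices of the three bits. A process of range $K$ that lies in $E$ with probability above $\delta$ can then be random in only $O(\ln(2/\delta))$ places. This gives Theorem 2, and the other negative results follow from it or from a simpler form of the construction.

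## 3 Applications

**Covariance estimation** Let $\phi$ be the feature map of the Gaussian kernel with length scale $l$ on $[-1,1]$. Put $\Phi(x)=\phi(x)\otimes\phi(x)$, $\widehat C=\frac1n\sum_t\Phi(X_t)$ and $C=\mathbb E\widehat C$. The map $\Phi$ is $\sqrt2/l$-Lipschitz in Hilbert–Schmidt norm. By Theorem 2(i), the assertion
$$(X_1,\dots,X_n)\in E\ \Longrightarrow\ \|\widehat C-C\|_{\rm HS}\le\frac{990K}{l\,n}\ln\frac2\delta$$
holds with probability at least $1-\delta$ for every process of range $K$.

Now take the process and the sets from the proof of Theorem 3, with $\sum_\tau\gamma(\tau)$ small enough in terms of $l$. For $K=o(\sqrt n)$ the assertion fails with probability tending to one. Indeed, the central limit argument of Appendix B.1 applies equally to $\langle\Phi(X_t),\Phi(1)-\Phi(-1)\rangle$, a Lipschitz function of $X_t$ that separates $1$ from $-1$.

**Learning dynamical systems** Koopman operator regression uses consecutive pairs $(Z_t,Z_{t+1})$ of a stationary Markov chain. These pairs form a Markov chain whose coefficient at lag $\tau\ge2$ is at most $\beta_{\mathbf Z}(\tau-1)$. Theorem 1 preserves the law of each pair, and hence the risk of every operator. Any risk bound proved for identically distributed pairs of range $2\tau$ therefore holds along the trajectory, with $(n/\tau-1)\beta_{\mathbf Z}(\tau-1)$ added to its failure probability. The estimator, its hyperparameters and the bound itself may all depend on the entire sample.

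## 4 Conclusion

Finite dependence is a sound substitute for mixing when the data come from a Markov chain. For general processes it is not, at any mixing rate. The inequalities of [1] are unaffected, but their blocking lemma cannot be replaced by an unrestricted reduction to finitely dependent data. Our radii are built to exploit exact independence and are not meant for practical use. It remains open which structured classes of radii do transfer, and whether ψ-mixing suffices in general.

---

# Supplementary Material

## A Construction of the set $E$

### A.1 Checks

Fix $n$ and $\varepsilon$. Partition $[-1,1]$ into a finite set $\mathcal A$ of nondegenerate intervals, called *cells*, of length at most $\min(\varepsilon,1/n)$. Write $C_t\in\mathcal A$ for the cell containing the observation at time $t$. Let $k\ge1$ be an integer.

A *check* consists of nonempty integer intervals $J_1,J_2,J_3$ and integers $p,a,b,q$ with
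$$J_1<p<a<J_2<b<q<J_3,$$
together with functions $g_i:\mathcal A^{J_i}\to\mathbb F_2$. Its *span* is $[\ell,r]=[\min J_1,\max J_3]$, and we require $r-\ell<n$. Its *inputs* are the bits $\xi_i=g_i(C_{J_i})$.

Each check has seven *registers* of its own.

| Register | Group | Carrier |
|---|---|---|
| $U$ | $\mathbb F_2^k$ | $[\ell,p]$ |
| $U'$ | $\mathbb F_2^k$ | $[\ell,q]$ |
| $V'$ | $\mathbb F_2^k$ | $[p,r]$ |
| $V$ | $\mathbb F_2^k$ | $[q,r]$ |
| $A$ | $\mathbb F_2$ | $[\ell,a]$ |
| $Y$ | affine maps $\mathbb F_2^k\to\mathbb F_2$ | $[a,b]$ |
| $B$ | $\mathbb F_2$ | $[b,r]$ |

Each time in a carrier holds one element of the group, called a *share*. The value of the register is the sum of its shares. The check *passes* if
$$U=V'\ \text{ when }(\xi_1,\xi_3)=(0,0),\qquad U'=V'\ \text{ when }(\xi_1,\xi_3)=(1,0),\qquad U'=V\ \text{ when }(\xi_1,\xi_3)=(1,1),\tag{2}$$
$$A=Y(U),\tag{3}$$
$$B=Y(V)+\xi_2.\tag{4}$$
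Condition (2) is void when $(\xi_1,\xi_3)=(0,1)$.

We use all checks on $\mathbb Z$. The number $N_0$ of checks whose span contains a given time is finite, and it depends neither on that time nor on $k$. The shares held at time $t$ form a word $S_t$ of at most $8N_0k$ bits. Translation identifies the sets of possible words at different times.

Divide each cell into nondegenerate intervals, called *subcells*, one for each word. Every observation in $[-1,1]$ now determines a pair $(C_t,S_t)$. Define $E$ to be the set of $x\in[-1,1]^n$ whose coordinates are interior points of subcells and which pass every check with span in $[n]$. This is a finite union of open boxes.

### A.2 Processes of finite range

**Lemma 1.** *Let $\mathbf X$ have range $K$. Consider a check in which consecutive members of $J_1,p,a,J_2,b,q,J_3$ are at distance at least $K$, and $\Pr\{\xi_i=1\}\in[1/3,2/3]$ for each $i$. Then the check fails with probability at least $1/27$.*

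*Proof.* Let $v$ be the probability of failure. The triple $(\xi_1,U,U')$ depends on $[\ell,q]$, so it is independent of $\xi_3$. Likewise $(\xi_3,V,V')$ is independent of $\xi_1$. Thus, given $(\xi_1,\xi_3)$, the laws of $U$ and $U'$ depend only on $\xi_1$, and those of $V$ and $V'$ only on $\xi_3$. Consider the four laws
$$\lambda=\mathcal L(U\mid\xi_1=0),\quad\mathcal L(V'\mid\xi_3=0),\quad\mathcal L(U'\mid\xi_1=1),\quad\lambda'=\mathcal L(V\mid\xi_3=1).$$
By (2), the three successive distances are at most the conditional probabilities of failure given $(\xi_1,\xi_3)=(0,0)$, $(1,0)$ and $(1,1)$. These events are disjoint, and each has probability at least $1/9$. Hence $d_{TV}(\lambda,\lambda')\le9v$. With $\omega(u)=\min(\lambda(u),\lambda'(u))$ we get $\sum_u\omega(u)\ge1-9v$.

Fix $u$ with $\omega(u)>0$. The events $L_u=\{\xi_1=0,U=u\}$ and $R_u=\{\xi_3=1,V=u\}$ depend on $[\ell,p]$ and $[q,r]$ respectively, so their intersection has positive probability. Let $\Pr_u$ denote probability conditional on $L_u\cap R_u$.

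The bit $\xi_2$ is independent of $(X_{[\ell,a]},X_{[b,r]})$, which determines $A$, $B$, $L_u$ and $R_u$. Therefore $\Pr_u\{A+B\ne\xi_2\}\ge1/3$. On $L_u\cap R_u$, equations (3) and (4) together imply $A+B=\xi_2$. It follows that
$$\tfrac13\le\Pr\nolimits_u\{(3)\text{ fails}\}+\Pr\nolimits_u\{(4)\text{ fails}\}=\Pr\{(3)\text{ fails}\mid L_u\}+\Pr\{(4)\text{ fails}\mid R_u\}.$$
For the equality, note that (3) and $L_u$ depend on $X_{[\ell,b]}$, which is independent of $R_u$. Similarly, (4) and $R_u$ depend on $X_{[a,r]}$, which is independent of $L_u$.

Multiply by $\omega(u)$ and sum over $u$, using $\omega\le\lambda$ and $\omega\le\lambda'$. This gives
$$\frac{1-9v}3\le\Pr\{(3)\text{ fails}\mid\xi_1=0\}+\Pr\{(4)\text{ fails}\mid\xi_3=1\}\le6v,$$
so $v\ge1/27$. ∎

*Proof of Theorem 2(i).* The argument holds for every $k$. We may assume $\Pr\{(X_1,\dots,X_n)\in E\}>\delta$. Put $\Lambda=\ln(2/\delta)$.

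Call an interval $J\subset[n]$ *quiet* if it is empty or if $C_J$ takes some value with probability greater than $2/3$. Otherwise call it *noisy*. A noisy interval admits a function $g$ with $\Pr\{g(C_J)=1\}\in[1/3,2/3]$. To see this, take a single value of probability at least $1/3$ if one exists, and otherwise collect values until their total probability first reaches $1/3$.

Starting at time 1, select the shortest noisy interval $J$ that begins there. Restart at $\max J+3K$, and continue until the remaining part of $[n]$ is quiet. Suppose $N$ intervals are selected.

Any three consecutive selected intervals support a check satisfying the hypotheses of Lemma 1. Splitting them into consecutive triples gives $\lfloor N/3\rfloor$ such checks. Their spans are at mutual distance at least $K$, so they are independent. Hence $\delta<(26/27)^{\lfloor N/3\rfloor}$, and
$$N+1\le81\ln(1/\delta)+3\le81\Lambda.$$

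Each selected interval becomes quiet when its last point is removed. So $[n]$ is partitioned into at most $N+1$ quiet intervals and at most $3KN$ other times. For $t$ in one of these quiet intervals, let $c_t$ be the cell at time $t$ in the most likely word of that interval. Put $H_t=\mathbf 1\{C_t\ne c_t\}$ and $H=\sum_tH_t$.

Within a residue class modulo $K$ the $H_t$ are independent. Over the part of a class lying in one quiet interval we thus have $\prod(1-\mathbb EH_t)>2/3$, so $\sum\mathbb EH_t<\ln(3/2)<1/2$. The sum $H^{(i)}$ over the whole $i$-th class therefore has mean at most $(N+1)/2$, and $2\mathbb EH\le81K\Lambda$. By convexity, as in [15],
$$\mathbb E\,2^{H/K}\le\frac1K\sum_{i=1}^K\mathbb E\,2^{H^{(i)}}\le e^{(N+1)/2}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$H\le\frac K{\ln2}\Big(\frac{N+1}2+\ln\frac1\delta\Big)\le60K\Lambda.$$

If $x_t$ is the midpoint of $c_t$, then $|X_t-x_t|\le1/(2n)+2H_t$. Hence $d_t(X_t)\le1/n+2H_t+2\mathbb EH_t$ on the quiet intervals. At the other times $d_t(X_t)\le2$. On the event above,
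$$\sum_td_t(X_t)\le1+2H+2\mathbb EH+6KN\le1+687K\Lambda\le700K\Lambda.\qquad∎$$

### A.3 A mixing process that passes every check

Fix a check and the cells $(C_t)$. Define
$$D_1=2^k\,\mathbf 1\{(2)\},\qquad D_2=2\cdot\mathbf 1\{(3)\},\qquad D_3=2\cdot\mathbf 1\{(4)\},$$
with $D_1=1$ when (2) is void. Draw the shares of the check with density $D=D_1D_2D_3$ relative to the uniform law. Averaging over a share of $A$, then a share of $B$, and then a share occurring in (2), shows that $D$ is a probability density.

**Lemma 2.** *Let $G$ be a nonempty integer interval. The law of the shares held outside $G$ is within $2^{-k}$ of a product $\nu_-\otimes\nu_+$. Here $\nu_-$ is a law for the shares left of $G$ that depends only on the cells left of $G$, and similarly for $\nu_+$ on the right. The distance is zero unless $G\subset(a,b)$.*

*Proof.* We average $D$ over the shares held in $G$. There are four cases.

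*$G$ misses the span.* All relevant cells and shares lie on one side of $G$.

*$G$ contains a time $t\in[\ell,a]$.* Averaging the share of $A$ at $t$ removes $D_2$. Time $t$ also holds a share of $U'$ and a share of $U$ or $V'$. None of these occurs in $D_3$, and each equation in (2) involves one of them. Averaging them therefore removes $D_1$ and leaves $D_3$. If $a\in G$, averaging the share of $Y$ at $a$ removes $D_3$ too. Otherwise $G$ lies to the left of $a$, while $D_3$ involves only cells and shares in $[a,r]$.

*$G$ contains a time $t\in[b,r]$.* The share of $B$ removes $D_3$. The shares of $V'$ and of $U'$ or $V$ then remove $D_1$. If $b\in G$, the share of $Y$ at $b$ removes $D_2$. Otherwise $G$ lies to the right of $b$, while $D_2$ involves only $[\ell,b]$.

*$G\subset(a,b)$.* Averaging the shares of $U'$ and $V'$ removes $D_1$. The registers $U,V,A,B$ have no shares in $G$. A uniform affine map takes independent uniform values at two distinct points. So, whenever $U\ne V$, averaging a share of $Y$ turns $D_2D_3$ into 1. The marginal density thus equals 1 on a set of uniform measure $1-2^{-k}$, and the law is within $2^{-k}$ of the uniform law. ∎

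*Proof of Theorem 2(ii).* Let $C_t$ be the cell of $W_t$. Given $\mathbf W$, draw the shares of all checks as above, independently for different checks. Let $X_t$ be the midpoint of the subcell $(C_t,S_t)$. Then $|X_t-W_t|\le\varepsilon$ and $(X_1,\dots,X_n)\in E$. The construction commutes with translations, so it preserves stationarity.

Fix $j$ and $\tau\ge2$, and let $G=(j,j+\tau)$. Subscripts $-$ and $+$ refer to the two sides of $G$. At most $N_0$ checks have $G\subset(a,b)$, and none does if $\tau\ge n$. Put $\theta=N_02^{-k}\mathbf 1\{\tau<n\}$. By Lemma 2, the conditional law of $(S_-,S_+)$ given all cells is within $\theta$ of a product kernel $\nu_-(C_-)\otimes\nu_+(C_+)$.

Let $\mu$ be the law of $((C_-,S_-),(C_+,S_+))$ obtained by using this product kernel instead. The true law is within $\theta$ of $\mu$. The product of its two marginals is therefore within $2\theta$ of $\mu_-\otimes\mu_+$. Since kernels contract total variation, $d_{TV}(\mu,\mu_-\otimes\mu_+)\le\beta_{\mathbf W}(\tau)$. Hence
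$$\beta_{\mathbf X}(\tau)\le\beta_{\mathbf W}(\tau)+3N_02^{-k}\,\mathbf 1\{\tau<n\}.\tag{5}$$
It remains to choose $k$ with $3N_02^{-k}\le\varepsilon$. ∎

## B Consequences for confidence radii

We use the elementary bound
$$\Pr\{|\sigma_1+\dots+\sigma_N|\le R\}\le(R+1)/\sqrt N\tag{6}$$
for independent uniform signs $\sigma_i$. It holds because the sum has at most $R+1$ possible values in $[-R,R]$, each of probability at most $N^{-1/2}$.

### B.1 Proof of Theorem 3

Decreasing $\gamma$ if necessary and setting $\gamma(1)=\gamma(2)$, we may assume that $\gamma$ is nonincreasing and $\sum_{\tau\ge1}\gamma(\tau)\le1/100$.

Let $\mathbf X^{(0)}$ consist of independent uniform signs. Recursively, apply Theorem 2 with parameters $(n,\varepsilon_n)$ to $\mathbf W=\mathbf X^{(n-1)}$. This yields a set $E_n$ and a stationary process $\mathbf X^{(n)}$. The vector $(X^{(n)}_1,\dots,X^{(n)}_n)$ takes finitely many values in the open set $E_n$. So there is $r_n>0$ such that it stays in $E_n$ when each coordinate changes by at most $r_n$. At step $n$ we choose
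$$\varepsilon_n=2^{-n}\min\{\gamma(n),r_1,\dots,r_{n-1}\}.$$

The processes converge uniformly to a stationary process $\mathbf X$ with $|X_t-X_t^{(0)}|\le1/100$. Since $\sum_{i>n}\varepsilon_i\le r_n$, we have $(X_1,\dots,X_n)\in E_n$ for every $n$, almost surely. For $\tau\ge2$,
$$\beta_{\mathbf X^{(n)}}(\tau)\le\sum_{i>\tau}\varepsilon_i\le\gamma(\tau).$$
Total variation is jointly lower semicontinuous under weak convergence, so $\beta_{\mathbf X}(\tau)\le\gamma(\tau)$.

For a bounded stationary sequence with summable strong mixing coefficients, $n^{-1/2}\sum_{t\le n}(X_t-\mathbb EX_t)$ converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\operatorname{Var}X_0+2\sum_{t\ge1}\operatorname{Cov}(X_0,X_t)$ [16]. This applies because $\beta$ dominates the strong mixing coefficient. Here
$$\operatorname{Var}X_0\ge0.98,\qquad|\operatorname{Cov}(X_0,X_1)|\le0.02,\qquad|\operatorname{Cov}(X_0,X_t)|\le2\gamma(t)\quad(t\ge2),$$
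so $\sigma^2\ge0.9$. The radii (1) built from $E_n$ satisfy $\sqrt n\,F_n(\mathbf X)=700K_n\ln(2/\delta)/\sqrt n\to0$. Their coverage therefore tends to zero. ∎

### B.2 Proof of Theorem 4

(a) We first show that $F\ge\rho$ everywhere, by a contamination argument in the manner of [17]. Fix $x\in\mathbb B^n$ with average $\bar x$, a unit vector $e$ with $\langle e,\bar x\rangle\ge0$, and $p\in(0,\rho)$. Cut $x$ into $\lceil n/K\rceil$ blocks of length at most $K$. Independently replace each block, with probability $p$, by the constant block $(-e,\dots,-e)$.

The resulting process has range $K$. It equals $x$ with probability at least $(1-p)^{\lceil n/K\rceil}>\delta$, and its error is then $p\|\bar x+e\|\ge p$. So $F(x)\ge p$, and letting $p\uparrow\rho$ gives $F(x)\ge\rho$.

Now take any process. If $\Delta_n>\rho$, then the centered sum over the odd blocks or that over the even blocks has norm greater than $m\tau\rho$. By [18, Theorem 3.5], a sum of $m$ independent centered vectors of norm at most $c$ has norm exceeding $u$ with probability at most $2e^{-u^2/(2mc^2)}$. Apply this with $c=2\tau$ and $u=m\tau\rho$, and use the blocking fact of Section 2.1 for each of the two families.

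(b) Let $\mathbf W$ be constant on consecutive blocks of length $\tau$, with independent uniform signs as values. Then $\beta_{\mathbf W}(\tau)=0$. Apply Theorem 2 with $\min(\varepsilon,1/n)$ in place of $\varepsilon$, and use the radius (1). The centered sums of $\mathbf X$ and $\mathbf W$ differ by at most 2. With $\Lambda=\ln(2/\delta)$, inequality (6) gives
$$\Pr\{\Delta_n\le F_E(\mathbf X)\}\le\Pr\Big\{\tau\Big|\sum_{i=1}^{2m}\sigma_i\Big|\le700K\Lambda+2\Big\}\le\frac{700K\Lambda+2+\tau}{\sqrt{n\tau}}.$$
Finally, $2+\tau\le2K\le3K\Lambda$. ∎

### B.3 Proof of Theorem 5

Put $K'=2\kappa+1$, and let $n_0\ge\max(K',7)$ be chosen below. Use the construction of Appendix A with length $n_0$ and cells of length at most $1/n_0$. Its constant $N_0$ depends only on $n_0$. We take $c_0$ to be a multiple of $64N_0n_0$, and set
$$k=\frac\tau{64N_0},\qquad s=\frac\tau4=16N_0k,\qquad w=\frac n{2sn_0}.$$
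These are integers, and $w\ge2c_0/n_0$. By enlarging $c_0$ we may assume $w\ge8n_0^4\ln(1/\delta)$.

*The process.* Apply the construction with this $k$ to independent uniform signs. Encode each resulting observation as a *frame* of $2s$ symbols $\pm1$. The first $s$ symbols repeat its sign. The last $s$ encode its shares, padded to $8N_0k$ bits, with each bit written as $(1,-1)$ or $(-1,1)$. A frame thus sums to $s$ times the sign.

Call the $n_0$ frames a *window*, and concatenate $w$ independent windows. Any $\tau-1$ consecutive times contain a whole frame. So (5) gives $\beta(\tau)\le3N_02^{-k}\le c_02^{-\tau/c_0}$.

*The radius.* Take any $[-1,1]$-valued process of range $\kappa\tau$. Decode its frames, sending a frame that is not a codeword to the value 1. The decoded process has range $K'$. The odd windows are mutually independent, and so are the even ones. Say that a window *passes* if its decoding lies in $E$, in which case all its frames are codewords.

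Suppose that all windows pass simultaneously with probability greater than $\delta$. Call a window *bad* if it fails with probability greater than $n_0^{-2}$. By independence within each parity, there are at most $2n_0^2\ln(1/\delta)$ bad windows. The sum over any window has variance at most $4s^2n_0^2$.

Consider a window that is not bad, with sum $T$ and decoded values $X_1,\dots,X_{n_0}$. If it passes, each $X_t$ is within $1/n_0$ of its sign, so
$$\Big|T/s-\sum_t\mathbb EX_t\Big|\le1+\sum_td_t(X_t).$$
If it fails, the left side is at most $3n_0$. Integrating the tail bound of Theorem 2(i) gives $\operatorname{Var}T\le c_1s^2K'^2$ for an absolute constant $c_1\ge1$.

Splitting by parity, the total sum has variance at most
$$2\big(c_1s^2K'^2w+8s^2n_0^4\ln(1/\delta)\big)\le4c_1s^2K'^2w.$$
Define $F=2sK'\sqrt{c_1w/\delta}\,/n$ when all windows pass, and $F=2$ otherwise. For the processes just considered, $F$ fails with probability at most $\delta$ by Chebyshev's inequality. For all other processes of range $\kappa\tau$, we have $F=2$ with probability at least $1-\delta$. So $F$ is a $(\kappa\tau,\delta)$-radius.

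*Its coverage.* For our binary process all windows pass, and the total sum is $s$ times a sum of $wn_0$ independent uniform signs. By (6), the coverage is at most $(2K'\sqrt{c_1/\delta}+1)/\sqrt{n_0}$. Choose $n_0$ so that this is at most $\eta$. ∎

## C Approximation in total variation

### C.1 Proof of Theorem 1

The construction is a variant of splitting [19]. Let $\pi_i=\mathcal L(Z_{i\tau})$. For $1\le i<n/\tau$, let $\mu_i=\mathcal L(Z_{i\tau},Z_{(i+1)\tau})$, and let $\Gamma_i(z,z';\cdot)$ be the conditional law of the states strictly between these two times. Write the minimum of the two measures $\mu_i$ and $\pi_i\otimes\pi_{i+1}$ as
$$\nu_i=a_i\cdot(\pi_i\otimes\pi_{i+1})=w_i\cdot\mu_i,$$
with densities $a_i,w_i\in[0,1]$. Its mass is $1-b_i$, where $b_i\le\beta_{\mathbf Z}(\tau)$.

Draw the states $Z^*_{i\tau}\sim\pi_i$ independently. Fill in the remaining segments using fresh randomness for each:

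- Draw the states before time $\tau$ from their conditional law given the state at time $\tau$.
- Given the endpoints $(z,z')$ of the $i$-th segment, draw it from $\Gamma_i(z,z';\cdot)$ with probability $a_i(z,z')$. Otherwise draw it from the fixed law $b_i^{-1}\int\Gamma_i\,d(\mu_i-\nu_i)$. If $b_i=0$, this alternative has probability zero.

The $i$-th segment then has law $\int\Gamma_i\,d\mu_i$, so all one-dimensional marginals are correct. Each $Z_t^*$ uses only the states $Z^*_{i\tau}$ with $|i\tau-t|<\tau$ and the randomness of its own segment. Hence $\mathbf Z^*$ has range $2\tau$.

Let $P_i$ be the transition kernel from time $i\tau$ to time $(i+1)\tau$. For $\pi_i$-almost every $z$,
$$a_i(z,z')\,\pi_{i+1}(dz')=w_i(z,z')\,P_i(z,dz').$$
By the Markov property, the part of $\mathcal L(\mathbf Z^*)$ on which the alternative is never used equals $\prod_iw_i\cdot\mathcal L(\mathbf Z)$. Both laws dominate this measure. Its mass is at least $1-\sum_ib_i$, because $\prod_iw_i\ge1-\sum_i(1-w_i)$. This proves the bound on total variation.

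Finally, $f_t(Z_t)$ and $f_t(Z_t^*)$ have the same means. So $\{\Delta_n>F\}$ is the same subset of $\mathbb B^n$ for both processes, and the second claim follows. ∎

### C.2 Proof of Theorem 6

(a) Append constants so that $n=3K-2\tau+2$. This does not change $\beta=\beta_{\mathbf X}(\tau)$. Split the sample into five consecutive parts $(L,G_1,M,G_2,R)$, where $G_1$ occupies the open interval $(K+1-\tau,K+1)$ and $G_2$ occupies $(n-K,n-K+\tau)$. For $1\le j\le n-K$, the interval $(j,j+K)$ contains one of these two. A law therefore has range $K$ as soon as
$$L\perp(M,G_2,R)\qquad\text{and}\qquad(L,G_1,M)\perp R.\tag{7}$$

We enforce (7) by correcting marginals, as in the two-player argument of [12]. Let $\Gamma_1=\mathcal L(G_1\mid L,M)$ and $\Gamma_2=\mathcal L(G_2\mid M,R)$. The law of $(L,G_1,M,R)$ is within $\beta$ of $\mathcal L(L,G_1,M)\otimes\mathcal L(R)$. So is the law obtained from $\mathcal L(L,M,R)$ by drawing $G_1$ from $\Gamma_1$. Hence
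$$\mathbb E\,d_{TV}\big(\mathcal L(G_1\mid L,M,R),\Gamma_1\big)\le2\beta,$$
and the same holds for $G_2$ and $\Gamma_2$.

Conditionally on $(L,M,R)$, use maximal couplings to replace each $G_i$ by a variable $G_i^*$ with law $\Gamma_i$. This changes the sample with probability at most $4\beta$. The conditional law $\Gamma$ of $(G_1^*,G_2^*)$ given $(L,M,R)$ has marginals $\Gamma_1$ and $\Gamma_2$ almost surely. Redefine it as $\Gamma_1\otimes\Gamma_2$ on the exceptional set.

Now replace $\mathcal L(L,M,R)$ by the product of its three marginals, keeping the kernel $\Gamma$. This costs at most $2\beta$. The resulting law satisfies (7), because $\Gamma_1$ does not depend on $R$ and $\Gamma_2$ does not depend on $L$.

(b) We give one process for each term of the maximum.

*The bound $1/8$.* Put $a=K+1$ and $b=2K+1$, so that $n-b\ge K$. Use only the registers $U,A,Y,B,V$, with carriers $\{1\}$, $[1,a]$, $[a,b]$, $[b,n]$ and $\{n\}$. Let $P$ be the uniform law on shares subject to $A=Y(U)$ and $B=Y(V)$. The argument of Appendix A.3, with $D_1=1$ and $\xi_2=0$, gives $\beta(2)\le3\cdot2^{-k}$, which is at most $\varepsilon$ for large $k$. Under $P$, both $U$ and $V$ are uniform, and $A$ is uniform given $U$.

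Let $Q$ have range $K$, and put $v=d_{TV}(P,Q)$. Let $\lambda$ and $\lambda'$ be the laws of $U$ and $V$ under $Q$, and let $\omega=\min(\lambda,\lambda')$. Then $\sum_u\omega(u)\ge1-2v$. Put $\theta_u=|Q(A=1\mid U=u)-1/2|$. Any guess of $A$ from $U$ succeeds under $P$ with probability $1/2$, so $\sum_u\lambda(u)\theta_u\le v$.

For $\omega(u)>0$, condition $Q$ on $U=V=u$. Since $X_{[1,a]}\perp X_{[b,n]}$, the bits $A$ and $B$ remain independent, and they differ with probability at least $1/2-\theta_u$. When they differ, one of the two equations fails. Using $X_{[1,b]}\perp X_n$ and $X_1\perp X_{[a,n]}$ as in Lemma 1, we obtain
$$\tfrac12-\theta_u\le Q(A\ne Y(U)\mid U=u)+Q(B\ne Y(V)\mid V=u).$$
Each equation fails under $Q$ with probability at most $v$. Summing with weights $\omega(u)$ gives $(1-2v)/2-v\le2v$, so $v\ge1/8$.

*The exponential bound.* Apply Theorem 2 to independent uniform signs $\mathbf W$, with $\min(\varepsilon,1/4)$ in place of $\varepsilon$. Let $P$ be the law of $(X_1,\dots,X_n)$. Let $Q$ be a law of range $K$, which by clipping we may take to be supported on $[-1,1]^n$, and let $m_t$ be its means. Consider the event
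$$S=E\cap\Big\{x:\sum_t|x_t-m_t|>n/4\Big\}.$$
Theorem 2(i) gives $Q(S)\le2e^{-n/(2800K)}$.

The variables $|W_t-m_t|$ are independent, lie in $[0,2]$ and have mean 1. By Hoeffding's inequality, their sum exceeds $n/2$ with probability at least $1-e^{-n/8}$. Since $|X_t-W_t|\le1/4$ and $P(E)=1$, we get $P(S)\ge1-e^{-n/8}$. Therefore $d_{TV}(P,Q)\ge1-3e^{-n/(2800K)}$. ∎
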